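# STAGED LEARNING FROM A SINGLE PRODUCT

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Langford's Staged Learning theorem bounds the numbers of examples, tasks and groups of tasks needed to learn on a hierarchy of any depth. Its difficulty lies in a uniform convergence bound for several tasks at once. We prove that bound by averaging one product of linear factors in two ways, and both averages are exact identities. The proof uses no concentration inequality and no convexity lemma. It gives the Staged Learning theorem with the leading constant reduced from 8 to 4.

## 1. Introduction

Learning problems often come in families, and families in larger families. Baxter [1] analyzed one such level of grouping, and Langford [5] extended the analysis to any depth. Langford's main result, Theorem 3 of [5], views each level as an ordinary learning problem and applies a Multitask Learning Theorem to it.

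Nearly all of the work goes into the Multitask Learning Theorem. Its proof follows Haussler [4] and takes three lemmas, which use Chebyshev's inequality, the triangle inequality for a relative error metric, and Hoeffding's inequality. We replace these lemmas with one short computation.

**1.1. An example: One hypothesis.** Let $f$ be the loss of a hypothesis, and let $z,z'$ be two independent samples with the same law. Consider
$$\prod_i\bigl(1+t[f(z_i)-f(z_i')]\bigr).$$
Exchanging $z_i$ and $z_i'$ turns a factor $1+x$ into $1-x$, so the average over all exchanges is exactly 1. Averaging over $z'$ instead replaces each $f(z_i')$ by the true error. The resulting product has mean 1, and for a suitable $t$ it is exponentially large whenever the empirical error is far from the true error. Such samples must therefore be rare. A cover extends this argument to a whole hypothesis space.

**1.2. Main results.** We prove:

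1. The Multitask Learning Theorem, with twice the exponent, half the prefactor and no minimum sample size (Theorem 1).
2. The Staged Learning theorem, with correspondingly weaker requirements (Theorem 2).
3. The same guarantee for the test error on new tasks and for Baxter's notion of true error (Theorem 3).

**1.3. Paper organization.** Section 2 states the multitask bound and discusses earlier proofs. Section 3 describes depth two, Section 4 treats every depth, Section 5 gives an example, and Section 6 concludes. Appendix A matches our notation to that of [5], and Appendix B proves the multitask bound. The complete proof of Langford's theorem consists of Sections 4.2–4.3 and the first proof in Appendix B.

## 2. Preliminaries

**2.1. PAC framework for multiple tasks.** Let $z_1,\dots,z_n$ be independent examples in a space $Z$, not necessarily with the same law. A *chain* is a tuple $f=(f_1,\dots,f_n)$ of loss functions $f_i:Z\to[0,1]$. Its empirical and expected errors are
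$$\hat E(f)=\frac1n\sum_i f_i(z_i),\qquad E(f)=\frac1n\sum_i \mathbb E f_i(z_i).$$
In the setting of [5], task $m$ has $N_m$ examples, so its law and its loss function are each repeated $N_m$ times. Errors are compared using
$$d_\nu(a,b)=\frac{|a-b|}{\nu+a+b}.$$

Let $\mathcal F$ be a set of chains. A subset $G\subseteq\mathcal F$ is an *$\epsilon$-cover at* $(z,z')\in Z^n\times Z^n$ if for each $f\in\mathcal F$ some $g\in G$ satisfies
$$\sum_i\bigl(|f_i(z_i)-g_i(z_i)|+|f_i(z_i')-g_i(z_i')|\bigr)\le 2n\epsilon. \tag{1}$$
The *capacity* $C(\epsilon,\mathcal F)$ is the supremum over $(z,z')$ of the least size of such a cover.

These are the covers used in the appendix of [5]. The capacity in that paper is a supremum over all task distributions, for a distance that dominates the $L_1$ distance. Taking each task's distribution to be the empirical distribution of its $2N_m$ points shows that it is at least ours. Our results therefore hold for that capacity too.

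As in [5], all sets of chains are assumed *permissible* [9, Appendix C]. This serves only to make suprema over $\mathcal F$ measurable.

**2.2. Multitask Learning Theorem.**

**Theorem 1.** *For all $n\ge1$, $\nu>0$ and $0<\alpha<1$,*
$$\Pr\bigl(\exists f\in\mathcal F:\ d_\nu(\hat E(f),E(f))>\alpha\bigr)\le 2\,C\!\left(\tfrac{\alpha\nu}{8},\mathcal F\right)e^{-\alpha^2\nu n/4}.$$

The proof is in Appendix B. The bound in [5] is $4C(\alpha\nu/8,\mathcal F)e^{-\alpha^2\nu n/8}$, for $n>2/(\alpha^2\nu)$. Appendix B also proves the following by-product, which is used only in Section 4.4.

**Corollary 1.** *Suppose the bound in Theorem 1 is at most 1. Then any random chain $\hat f\in\mathcal F$, possibly depending on the examples, satisfies*
$$d_\nu\bigl(\mathbb E\,\hat E(\hat f),\ \mathbb E\,E(\hat f)\bigr)\le\alpha .$$
*This remains true if the examples are independent only conditionally on some random tasks, with $E(f)$ computed given those tasks.*

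**2.3. Comparison with previous work.** The second sample, the exchanges and the cover are classical [12, 9, 4]. Replacing a ratio by a linear penalty is the idea behind offset and shifted processes [6, 14]. The symmetrization of tail probabilities in [14] still uses Chebyshev's inequality, while Panchenko [8] and Catoni [2] integrate out the second sample by convexity. Csikós and Mustafa [3] avoid a second sample for finite set systems, using an induction and Chernoff's bound, with larger constants.

The closest and shortest earlier argument we know is that of Portier [10], for identically distributed examples and shatter coefficients. It applies Jensen's inequality to the exponential of a normalized deviation. It needs a convexity lemma with side conditions, a sub-Gaussian estimate for the exchanges, and separate handling of the two tails. With our product, the convexity step and the sub-Gaussian step both become identities, and the two tails differ only in the sign of $t$.

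The product itself is known. It is the gambler's wealth in betting methods for mean estimation [13] and two-sample testing [11], and related transforms occur in [2]. Our contribution is to use it for the whole symmetrization and covering argument. The mapping of levels to learning problems is Langford's.

## 3. Learning to Learn

**3.1. Model.** At depth two there is a family $H$ of hypothesis spaces. We draw $M$ tasks, and $N$ examples from each. The empirical error of a space $h\in H$ is the training error of a fixed algorithm run inside $h$, averaged over the tasks.

**3.2. Mapping.** Theorem 1 applies in two ways. Given the tasks, it applies to the $NM$ examples. It also applies to the $M$ samples, each regarded as a single example.

The second application compares the empirical error of $h$ with its expectation, which is the expected error as defined in [5, §6.5]. One may instead want the test error on a new task, or Baxter's error, the mean over tasks of the best true error available in $h$. These also need the first application. The next section covers all three at every depth, and the case $D=2$ gives Theorem 2 of [5].

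## 4. Staged Learning

**4.1. Model.** Fix a depth $D$ and positive integers $n_1,\dots,n_D$.

- A level 0 *space* is a hypothesis. A level $k$ space is a nonempty set of level $k-1$ spaces.
- A level 0 *task* is a labeled example. A level $k$ task is a distribution over level $k-1$ tasks.
- The *sample* of a level 0 task is the example itself. A sample of a level $k$ task $T$ has $n_k$ independent entries, each obtained by drawing $T'\sim T$ and then a sample of $T'$.

We are given a level $D$ space $H$ and a sample $(s_1,\dots,s_{n_D})$ of a level $D$ task $R$. For $1\le k<D$, an arbitrary deterministic algorithm $L_k$ takes a space $h$ and a sample $s$ of level $k$ and returns a member of $h$. Starting from a loss $l_1$ with values in $[0,1]$, define
$$l_{k+1}(h,s)=\frac1{n_k}\sum_{i=1}^{n_k}l_k\bigl(L_k(h,s),s_i\bigr).$$
The empirical and expected errors of $h\in H$ are
$$\hat E(h)=\frac1{n_D}\sum_{i=1}^{n_D}l_D(h,s_i),\qquad E(h)=\mathbb E\,l_D(h,s_1).$$

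**4.2. Mapping.** The sampling process forms a tree whose root has height $D$ and carries $R$. Each node of height $k\ge1$ has $n_k$ children, so there are $N_k=n_k\cdots n_D$ nodes of height $k-1$. Write $p(v)$ for the parent of $v$.

Choose $c_{\rm root}\in H$, and then choose $c_v\in c_{p(v)}$ for each remaining node $v$ of height at least $k$. These choices give a chain, which assigns the loss function $l_k(c_{p(u)},\cdot)$ to each node $u$ of height $k-1$. Let $\mathcal F_k$ be the set of all such chains. This is the level $k$ loss space of [5].

| In Theorem 1 | At level $k$ |
|---|---|
| examples | the samples at nodes of height $k-1$ |
| number of examples | $N_k$ |
| set of chains | $\mathcal F_k$ |
| probability law | conditional on the tasks at heights $\ge k$ |

Under this conditioning the examples are independent, because they are generated in disjoint subtrees. At level $D$ the conditioning is trivial, and the chain given by $h$ has errors $\hat E(h)$ and $E(h)$.

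**4.3. Distribution convergence theorem.**

**Theorem 2.** *Let $\nu>0$ and $0<\alpha,\delta<1$. Let $a_k,b_k>0$ satisfy $\sum_{k=1}^D a_k\le1$ and $\sum_{k=1}^D b_k\le1$. Suppose that each $\mathcal F_k$ is permissible and that*
$$N_k\ \ge\ \frac{4}{a_k^2\alpha^2\nu}\,\ln\frac{2\,C(a_k\alpha\nu/8,\ \mathcal F_k)}{b_k\delta}\qquad(k=1,\dots,D). \tag{2}$$
*Then, with probability at least $1-\delta$, we have $d_\nu(\hat E(f),E(f))\le a_k\alpha$ for all $k$ and all $f\in\mathcal F_k$. In particular,*
$$\Pr\bigl(\exists h\in H:\ d_\nu(\hat E(h),E(h))>\alpha\bigr)\le\delta .$$

*Proof.* Apply Theorem 1 at level $k$ with accuracy $a_k\alpha$. By (2), the conditional probability of failure is at most $b_k\delta$, and hence so is the unconditional probability. Sum over $k$. The last assertion follows from the case $k=D$. □

Theorem 3 of [5] is the last assertion, under the stronger hypothesis with 8 and 4 in place of the constants 4 and 2 in (2).

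**4.4. Generalizations.** The error $E(h)$ is an expected training error. We now show that (2) also controls the other two errors of Section 3. In this subsection the algorithms and the infima are assumed measurable, so that these errors are defined. Passing through the expected training error follows Maurer [7].

Set $T_D=R$ and draw $T_{k-1}\sim T_k$ for $k=D,\dots,1$. Given these tasks, draw independent samples $S_k$ of $T_k$ for $0\le k<D$. Starting from $h_{D-1}=h$, learn $h_{k-1}=L_k(h_k,S_k)$, and put
$$e_k(h)=\mathbb E\,l_k(h_{k-1},S_{k-1}).$$
Then $e_D(h)=E(h)$, while $e_1(h)$ is the *test error* of the final hypothesis on a fresh example. Baxter's error, extended to depth $D$, is $E^*(h)=\mathbb E_{T\sim R}\,l_D^*(h,T)$, where
$$l_1^*=l_1,\qquad l^*_{k+1}(h,T)=\inf_{g\in h}\mathbb E_{T'\sim T}\,l_k^*(g,T').$$

**Theorem 3.** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$, every $h\in H$ satisfies $d_\nu(\hat E(h),e_1(h))\le\alpha$. If every $L_k$ minimizes empirical error, the same holds with $E^*(h)$ in place of $e_1(h)$.*

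*Proof.* Fix $h$ and $k<D$. Draw the tasks of the tree down to height $k$, and independently give each non-root node $v$ its own sample $S_v$ of its task. Put $c_{\rm root}=h$, and put $c_v=L_j(c_{p(v)},S_v)$ when $v$ has height $j$. This defines a random chain $\hat f\in\mathcal F_k$. Evaluate it on the $N_k$ entries of the samples at height $k$, which are independent given the tasks.

Its empirical error is the average of $l_{k+1}(c_{p(v)},S_v)$ over the nodes $v$ of height $k$. Its expected error is the average, over the same nodes, of the mean of $l_k(c_v,\cdot)$ on a fresh entry from the task at $v$. Each path from the root has the law of the experiment defining the $e_k$, so these two errors have means $e_{k+1}(h)$ and $e_k(h)$. Corollary 1 and (2) give
$$d_\nu\bigl(e_{k+1}(h),e_k(h)\bigr)\le a_k\alpha. \tag{3}$$
The identity $d_\nu(a,b)=\tanh\bigl|\tfrac12\ln\tfrac{2a+\nu}{2b+\nu}\bigr|$ shows that $d_\nu$ is a metric whose balls are intervals, since $\tanh$ is increasing and subadditive on $[0,\infty)$. On the event of Theorem 2 we have $d_\nu(\hat E(h),e_D(h))\le a_D\alpha$ for all $h$. Adding (3) over $k<D$ proves the first claim.

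For the second claim it now suffices to show $e_D(h)\le E^*(h)\le e_1(h)$. Under empirical minimization, $l_{k+1}$ is a minimum of averages of $l_k$. The mean of a minimum is at most the infimum of the means. By induction, then, $\mathbb E\,l_k(g,S)\le l_k^*(g,T)$ whenever $S$ is a sample of $T$, which gives the left inequality.

Also, $h_{k-1}$ lies in $h_k$ and, given $T_k$, is independent of $T_{k-1}$. Hence $\mathbb E\,l^*_{k+1}(h_k,T_k)\le\mathbb E\,l_k^*(h_{k-1},T_{k-1})$. Chaining these inequalities gives the right one. □

## 5. Examples

**5.1. Boolean variables.** In the depth three example of [5], one selects 10 of $r$ variables, then 3 of those 10, then one of the 256 functions of those 3. Write $(n_1,n_2,n_3)=(N,M,K)$. Counting choices gives
$$|\mathcal F_3|\le\tbinom r{10},\qquad|\mathcal F_2|\le\tbinom r{10}120^K,\qquad|\mathcal F_1|\le\tbinom r{10}120^K256^{MK}.$$
Take $a_k=b_k=1/3$, and put $A=36/(\alpha^2\nu)$ and $\Lambda=\ln\bigl(6\binom r{10}/\delta\bigr)$. Then (2) holds once
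$$K\ge A\Lambda,\qquad M\ge A\Bigl(\ln120+\frac\Lambda K\Bigr),\qquad N\ge A\Bigl(\ln256+\frac{\ln120}M+\frac\Lambda{MK}\Bigr).$$
The corresponding coefficient in [5] is $72/(\alpha^2\nu)$.

## 6. Conclusion and Discussion

The Staged Learning theorem follows from two exact averages of one product, elementary bounds on the logarithm, and Markov's inequality. The product treats each example separately, so different task distributions and unequal sample sizes add nothing to the proof of Theorem 1. The constants were chosen to keep the calculation short, and we do not claim that they are optimal.

## Appendix A. Notation

| Here | In [5] |
|---|---|
| $n$, $\mathcal F$ | $N_{total}$, $H^l$ |
| $n_1,n_2,\dots,n_D$ | $N,M,\dots,K$ |
| $h\in H$ | $H_{FG\dots i}\in H_{FG\dots I}$ |
| $\mathcal F_1$ | $\cup_i(\dots\cup_h(\cup_g(H^l_{Fgh\dots i})^M)^L\dots)^K$ |
| $\mathcal F_D$ | $H^{l_D}_{FG\dots I}$ |
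| $d_\nu$ | $d_\nu$, printed as $b_\nu$ in Theorem 3 there |

## Appendix B. Proof of the Multitask Learning Theorem

*Proof of Theorem 1.* Put $\kappa=\alpha^2\nu n/4$ and $C=C(\alpha\nu/8,\mathcal F)$, which we may assume finite. Let $z'$ be an independent copy of $z=(z_1,\dots,z_n)$. For $f\in\mathcal F$ and $t=\pm\alpha/2$, define
$$W_{f,t}=\prod_{i=1}^n\bigl(1+t[f_i(z_i)-f_i(z_i')]\bigr).$$

Fix $(z,z')$ and take an $\alpha\nu/8$-cover $G$ there with $|G|\le C$. Every factor is at least $1/2$, and $\ln$ is 2-Lipschitz on $[1/2,\infty)$. By (1), replacing $f$ by its representative in $G$ changes $\ln W_{f,t}$ by at most $2|t|\cdot 2n\alpha\nu/8=\kappa$. Thus
$$\sup_{f,t}W_{f,t}\le e^\kappa\sum_{g\in G,\ t=\pm\alpha/2}W_{g,t}.$$
Condition (1) is unaffected by exchanging $z_i$ with $z_i'$. So this inequality holds, with the same $G$, for all $2^n$ patterns of exchanges. Over these patterns each $W_{g,t}$ averages to exactly 1, since the $i$th exchange turns the $i$th factor $1+x$ into $1-x$ and leaves the others alone. The left side therefore averages to at most $2Ce^\kappa$. Every pattern preserves the law of $(z,z')$, so $\mathbb E\sup_{f,t}W_{f,t}\le2Ce^\kappa$.

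By independence, the mean of $W_{f,t}$ over $z'$ is
$$V_{f,t}=\prod_{i=1}^n\bigl(1+t[f_i(z_i)-\mathbb Ef_i(z_i)]\bigr).$$
A supremum of means is at most the mean of the supremum, so
$$\mathbb E\sup_{f,t}V_{f,t}\le2Ce^\kappa. \tag{4}$$

Now $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, because the difference vanishes at 0 and has derivative $x(1+2x)/(1+x)$. Also $(u-v)^2\le u+v$ for $u,v\in[0,1]$. With $a=\hat E(f)$ and $b=E(f)$, this gives
$$\ln V_{f,t}\ \ge\ n\bigl[t(a-b)-t^2(a+b)\bigr]. \tag{5}$$
If $d_\nu(a,b)>\alpha$, give $t$ the sign of $a-b$. Then $t(a-b)>\frac{\alpha^2}2(\nu+a+b)$, so the right side of (5) exceeds $n\alpha^2\nu/2=2\kappa$. By (4) and Markov's inequality, the probability that this happens for some $f$ is at most $2Ce^{\kappa}e^{-2\kappa}=2Ce^{-\kappa}$. □

*Proof of Corollary 1.* The bound (4) does not depend on the laws of the examples, so it survives averaging over random tasks. Put $a=\mathbb E\,\hat E(\hat f)$ and $b=\mathbb E\,E(\hat f)$. Take expectations in (5) at $\hat f$. By concavity of the logarithm and the assumption $2Ce^{-\kappa}\le1$,
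$$n\bigl[t(a-b)-t^2(a+b)\bigr]\le\ln(2Ce^\kappa)\le2\kappa$$
for both signs of $t$. As above, this rules out $d_\nu(a,b)>\alpha$. □
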